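# Which Winners Admit Best-of-Three-Worlds Guarantees in Dueling Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-three-worlds guarantees for dueling bandits have been given for the Condorcet winner and for the Borda winner. We ask which other benchmarks admit them. We consider all regret criteria that compare two arms in a bounded, antisymmetric way and do not depend on the arms' labels. The number of arms $K\ge3$ is fixed, the horizon $T$ is known, the adversary is oblivious, and regret means pseudo-regret. Unless uniform play always has zero regret, sublinear adversarial regret forces the criterion to be a linear combination of Borda regret and von Neumann regret, the usual extension of Condorcet regret. For each such combination and almost every preference matrix, we determine the optimal trade-off between stochastic and adversarial regret, up to logarithmic factors. Given an achievable adversarial bound $B$, the optimal stochastic regret is either polylogarithmic or $\tilde\Theta(T/B)$, according to an explicit condition on the winner's support. One algorithm attains both rates and pays a further $\tilde O(C)$ under corruption $C$. For $K\ge4$, it follows that the Borda and von Neumann criteria are, up to scaling, the only nontrivial ones in this class with a best-of-three-worlds guarantee. For every other learnable criterion, minimax robustness costs $\tilde\Theta(T^{1/3})$ stochastic regret on an open set of matrices.

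## 1 Introduction

In dueling bandits, a learner selects two arms in each round and sees which one wins. Preferences can be cyclic, so the definition of regret is a modeling choice. The Condorcet, Borda, Copeland, maximin and von Neumann winners each give a different one.

Saha & Gaillard (2022) obtained one algorithm for stochastic, corrupted and adversarial preferences, but their logarithmic bounds need a Condorcet winner. Our starting point is the manuscript of Anonymous, which turns to the Borda winner because it always exists. These works leave a more basic question: **which notions of winner can be learned in all three environments?** Saha et al. (2021) already listed other regret notions as an open direction for the adversarial environment alone.

We answer the question for bounded, antisymmetric, label-invariant criteria, with pseudo-regret, an oblivious adversary and a known horizon. We exclude criteria for which uniform play always has zero regret.

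1. **Only a one-parameter family is learnable** (Theorem 1). Up to scaling, its members are $\Gamma_\theta=(1-\theta)\cdot\text{von Neumann}+\theta\cdot\text{Borda}$. Every other criterion has linear adversarial regret. No continuity or monotonicity is assumed.
2. **We find the optimal trade-off within the family** (Theorem 2). Suppose the winner, a distribution over arms, is unique. Set $\chi=1$ if $\theta\neq0$ and the winner uses more than one arm but not all arms. Set $\chi=0$ otherwise. With adversarial regret $\tilde O(B)$, the optimal stochastic regret is $1+\chi T/B$, up to logarithmic factors and an additive constant.
3. **Exactly two criteria remain** (Corollary 2). For $K\ge4$, only $\theta=0$ and $\theta=1$ have $\chi=0$ for almost every matrix.

**Table 1.** Regret for fixed $K$. The budget $B$ ranges from the minimax rate to $T$. The stochastic and corrupted bounds assume a unique winner and hide instance-dependent constants.

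| Criterion | Adversarial | Stochastic | Corrupted |
|---|---|---|---|
| Condorcet (Saha & Gaillard, 2022) | $O(\sqrt T)$ | $O(\log T)$ | $O(\log T+C)$ |
| Borda (as stated by Anonymous) | $\tilde O(T^{2/3})$ | $O(\log^2T)$ | $\tilde O(1+C^{2/3})$ |
| **Here:** outside the family | $\Omega(T)$ | — | — |
| **Here:** $\Gamma_\theta$ with $\chi=0$ | $\tilde O(B)$ | $\tilde O(1)$ | $\tilde O(1+C)$ |
| **Here:** $\Gamma_\theta$ with $\chi=1$ | $\tilde O(B)$ | $\tilde\Theta(T/B)$ | $\tilde O(T/B+C)$ |

## 2 Related Work

Most work on dueling bandits fixes the criterion in advance. Dudík et al. (2015) introduced the von Neumann winner. When it is mixed, the instance-dependent bounds of Balsubramani et al. (2016) and Ito et al. (2025) contain a $\sqrt T$ term. Saha et al. (2021) established the $T^{2/3}$ rate for Borda regret. Suk & Agarwal (2024) studied weighted Borda scores and showed that the optimal Borda and Condorcet rates can be incompatible. Akash et al. (2026) gave best-of-both-worlds algorithms for both objectives with multi-way comparisons. Interpolating between self-play and a fixed opponent, as $\Gamma_\theta$ does, also occurs in language model alignment, with geometric mixtures (Calandriello et al., 2024).

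Theorem 1 is related to the axiomatizations of Borda's rule by Young (1974) and of the von Neumann winner by Brandl et al. (2016). Halpern et al. (2024) characterized the positional rules computable from partial rankings. Our proof uses indistinguishable mixtures, as in Rustichini (1999), and the decomposition of preferences into scores and cycles (Zwicker, 1991).

In finite, globally observable partial monitoring with a unique optimal action, polylogarithmic stochastic regret is compatible with $\tilde O(T^{2/3})$ adversarial regret (Tsuchiya et al., 2023; Tsuchiya & Ito, 2024). Theorem 2 shows that this can fail for mixed winners. Its lower bound hides a change in an unexplored interval, as Garivier & Moulines (2011) did for switching regret. Our algorithm adapts three earlier ideas: testing and switching (Bubeck & Slivkins, 2012), estimating an inverse by a series of independent samples (Agarwal et al., 2017), and checking for changes at random precision (Auer et al., 2019).

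## 3 Problem Setting

Fix $K\ge3$. Let $u$ be the uniform distribution on $[K]$, let $E_{ij}=e_ie_j^\top-e_je_i^\top$, and let $\|X\|$ be the largest absolute entry of $X$. We represent a preference matrix $M$ by its *margin matrix* $A=2M-\mathbf 1\mathbf 1^\top$, which is skew-symmetric ("skew") with $\|A\|\le1$.

The environment fixes $A_1,\dots,A_T$ in advance, and the learner knows $T$. In round $t$ the learner picks arms $x_t,y_t$, possibly equal. It observes $o_t\in\{\pm1\}$ with mean $A_t(x_t,y_t)$.

A *criterion* is a bounded map $\Gamma$ from margin matrices to skew matrices that commutes with permutations of the arms. The entry $\Gamma(A)_{ij}$ is the regret against $i$ of playing $j$. With $G_t=\Gamma(A_t)$, the regret is

$$R_T=\max_{i\in[K]}\ \mathbf E\sum_{t=1}^T\tfrac12\big(G_t(i,x_t)+G_t(i,y_t)\big).$$

Every label-invariant bounded score $f$ gives the criterion $\Gamma(A)_{ij}=f_i(A)-f_j(A)$. A criterion is *vacuous* if $\Gamma(A)u=0$ for all $A$, so that uniform play always has zero regret.

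Theorem 1 also covers *latent models*. There the environment picks states $\omega_t$ from any set on which permutations of the arms act, such as rankings or utility vectors. The margin matrix $A(\omega)$ and the bounded skew matrix $\Gamma(\omega)$ both commute with this action.

Define the projection $(\Pi A)_{ij}=(Au)_i-(Au)_j$, and let

$$\Gamma_\theta(A)=(1-\theta)A+\theta\,\Pi A,\qquad\theta\in\mathbb R .$$

Up to constant factors, $\Gamma_1$ is Borda regret. The criterion $\Gamma_0$ is von Neumann regret, the regret used by Saha & Gaillard (2022). For $\theta\ne1$, $\Gamma_\theta$ is an invertible linear map on skew matrices. Negating all duel outcomes reduces $-\Gamma_\theta$ to $\Gamma_\theta$.

A *winner* of a skew matrix $X$ is a distribution $p$ with $Xp\le0$. One exists by the minimax theorem. The winners of $\Gamma_\theta(A)$ are the distributions $p$ that best respond in $A$ to $(1-\theta)p+\theta u$. If $p,p'$ are winners of $X$, possibly equal, then $0\ge p'^\top Xp=-p^\top Xp'\ge0$. Hence

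$$(Xp)_i=0\quad\text{for all } i\in\operatorname{supp}p'. \tag{1}$$

### 3.1 Preference Regimes

**Stochastic environments** have $A_t=A$ for all $t$. We write $G=\Gamma(A)$.

**Corrupted environments** satisfy $\sum_t\|G_t-G\|\le C$, where $A$ and $C$ are unknown. For $\Gamma_1$ this measures corruption of the Borda scores.

**Adversarial environments** are arbitrary sequences. *Worst-case regret* is the supremum of $R_T$ over them.

Constants may depend on $K$ and $\Gamma$, and in the first two regimes also on $A$. The notation $\tilde O$ hides a fixed power of $\log T$.

## 4 Algorithm

Fix $\theta$, and let $\Gamma$ be a positive multiple of $\Gamma_\theta$ with $\|\Gamma(X)\|\le\|X\|$ for all skew $X$. The input is an integer budget $B\in[\sqrt T,T]$. Set

$$L=\lceil\ln T\rceil,\quad\gamma=L^{-1},\quad\delta=L^{-3},\quad m=L^{12},\quad\ell=L^{13}B,\quad n=\lceil T/B\rceil\le B .$$

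We assume $T$ exceeds a suitable constant. Smaller horizons are absorbed into the constants of the bounds.

**Regular matrices.** Let $p$ be a winner of $X$ with support $S$. Consider the linear map $(d,c)\mapsto X_{SS}d+c\mathbf 1$ into $\mathbb R^S$, where $d\in\mathbb R^S$ has zero sum and $c\in\mathbb R$. If it is invertible, let $J$ be the $d$-component of its inverse. Thus $JX_{SS}d=d$ for zero-sum $d$, and $\ker J=\mathbb R\mathbf 1$. We call $X$ *$\gamma$-regular* if $J$ exists and

$$p_i\ge\gamma\ \ (i\in S),\qquad (Xp)_j\le-\gamma\ \ (j\notin S),\qquad \|Jv\|_1\le\|v\|_\infty/\gamma\ \ (v\in\mathbb R^S).$$

Given a $\gamma$-regular model $\hat G$ with data $\hat p,S,J$, define

$$\Phi_Z(q)=\hat p-J(Z-\hat G_{SS})q$$

for skew $Z$ on $S$. Let $[Z]$ be $Z$ with each entry clipped to within $6\delta$ of the corresponding entry of $\hat G_{SS}$. Vectors on $S$ are extended by zeros.

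**Samples.** In each round we draw $x_t,y_t$ independently from a distribution $\pi_t$ and form

$$Y_t=\Gamma\!\left(\frac{o_t\,E_{x_ty_t}}{2\pi_t(x_t)\pi_t(y_t)}\right).$$

If $\pi_t=u$, then $Y_t$ has mean $G_t$. Call $S$ *costly* if $\theta\ne0$ and $1<|S|<K$. If $S$ is not costly and $\pi_t$ has support $S$, then $(Y_t)_{SS}$ still has mean $(G_t)_{SS}$.

**Algorithm 1.** Run one attempt for each $H=1,2,4,\dots$ with $H\le B$. If rounds remain, run the fallback described below.

Within an attempt, count rounds from 1. Independently declare round $t$ *global* with probability $\rho_t=\min\{1,m/t\}$, and let $W_s=s^{-1}\sum_{t\le s,\ t\text{ global}}Y_t/\rho_t$.

1. Play $\pi_t=u$ for $s_0=L^{16}H$ rounds, and set $\hat G=W_{s_0}$. If $\hat G$ is not $\gamma$-regular, end the attempt. Otherwise compute $\hat p,S,J$, set $q_1=\hat p$, and repeat steps 2–7 for $k=1,2,\dots$
2. Block $k$ consists of the next $\ell_k=\min\{\ell,\lfloor\delta s_{k-1}\rfloor\}$ rounds and ends at $s_k=s_{k-1}+\ell_k$. It is *full* if $\ell_k=\ell$. Every full block except the first is *tested*.
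3. Draw $L$ disjoint $m$-element subsets of the block uniformly at random. If the block is tested, independently draw $\xi_k$ uniformly from $\{1/n,2/n,\dots,1\}$, and then a uniform test subset of size $\lceil m/\xi_k\rceil$. Rounds in any of these subsets are *marked*.
4. Play $\pi_t=u$ in global rounds, and also in marked rounds if $S$ is costly. Otherwise play $\pi_t=q_k$.
5. Let $Z_{k,1},\dots,Z_{k,L}$ be the averages of $(Y_t)_{SS}$ over the $L$ subsets. Set $q_{k+1}=\Phi_{[Z_{k,L}]}\circ\dots\circ\Phi_{[Z_{k,1}]}(\hat p)$.
6. In a tested block, let $Z'_k$ be the average over the test subset, and let $\hat\mu_k$ be the average of $Z_{j,1}$ over earlier full blocks $j$. Record a *strike* if $\|Z'_k-\hat\mu_k\|>2\sqrt{\xi_k}$.
7. Raise an *alarm* if $\|W_{s_k}-\hat G\|>3\delta$, if $\|Z_{k,1}-\hat G_{SS}\|>3\delta$, or if there have been $L$ strikes. After the first alarm, play one more block and end the attempt.

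The delay in step 7 ensures that **whether block $k+1$ is played is decided before block $k$ starts**. Stopping therefore does not bias $q_{k+1}$.

The schedule satisfies $L^{13}H\le\ell_k$ and $\ell_{k+1}\le2\ell_k$. There are $O(L^4)$ blocks that are not full, and they end by round $2\ell/\delta$. At most $n$ full blocks are completed.

**Fallback.** For $\theta=0$, use Versatile-DB, whose pseudo-regret is $O(\sqrt{KT})$ on every sequence (Saha & Gaillard, 2022). For $\theta\ne0$, run projected gradient ascent on the simplex with iterates $p_t$ and step size $\eta=T^{-2/3}$. With probability $\rho=T^{-1/3}$, play $u$ and use the gradient $g_t=Y_tp_t/\rho$. Otherwise play $p_t$ and use $g_t=0$. Then $g_t$ has conditional mean $G_tp_t$, and $p_t^\top g_t=0$. The standard gradient bound gives regret $O(1/\eta+\eta T/\rho+\rho T)=O(T^{2/3})$.

## 5 Regret-Bound Analysis

**Theorem 1.** *Let $K\ge3$, and let $\Gamma$ be a non-vacuous criterion, possibly in a latent model. Then one of the following holds.*

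- *There are $c\ne0$ and $\theta\in\mathbb R$ with $\Gamma(\omega)=c\,\Gamma_\theta(A(\omega))$ for all $\omega$.*
- *There is $c'>0$ such that, for every $T$, every algorithm has worst-case regret at least $c'T$.*

For the next theorem, the environment may choose any margin matrices. Let $B_{\min}=\sqrt T$ if $\theta=0$, and $B_{\min}=T^{2/3}$ otherwise. If $\Gamma_\theta(A)$ has a unique winner, let $\chi(A)=1$ when its support is costly and $\chi(A)=0$ otherwise. The winner is unique for almost every $A$ (Lemma 3).

**Theorem 2.** *Let $K\ge3$ and $\theta\in\mathbb R$, and consider the criterion $\Gamma_\theta$.*

*(a) Every algorithm has worst-case regret $\Omega(B_{\min})$.*

*(b) For each integer $B\in[B_{\min},T]$, Algorithm 1 has worst-case regret $\tilde O(B)$. If $\Gamma_\theta(A)$ has a unique winner, then at every corruption level $C\ge0$ it also satisfies*

$$R_T=\tilde O\big(1+C+\chi(A)\,T/B\big).$$

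*(c) If $\chi(A)=1$ and $\|A\|<1$, there is $c>0$ with the following property. Any algorithm with worst-case regret at most $B$ and regret $r$ in the stochastic environment $A$ satisfies $(B+1)(r+1)\ge cT$.*

**Corollary 1.** *For $K\ge3$, a label-invariant bounded score admits sublinear worst-case regret only if it is a multiple of the Borda score plus a term common to all arms. In particular, the Copeland score, the maximin score and Bradley–Terry utilities in $[0,1]$ all give linear worst-case regret.*

**Corollary 2.** *For $K\ge4$ and a non-vacuous criterion $\Gamma$ on all margin matrices, the following are equivalent.*

1. *Some algorithm has worst-case regret $O(T^{1-\varepsilon})$ for some $\varepsilon>0$, and stochastic regret at most $T^{o(1)}$ for each $A$ in a dense set.*
2. *$\Gamma$ is a nonzero multiple of $\Gamma_0$ or $\Gamma_1$.*
3. *Some algorithm has worst-case regret $\tilde O(T^{2/3})$ that is minimax optimal up to logarithms, and has regret $\tilde O(1+C)$ for almost every $A$ and every $C$.*

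**Discussions.** A winner supported on one arm builds a growing lead over its rivals, so the learner can check for changes less and less often. A mixed winner is tied with every arm in its support and never builds such a lead. When $\theta\ne0$, these ties depend on duels against arms outside the support, and those duels cost regret. This is the source of part (c). The cost is due to robustness alone, since taking $B=T$ in part (b) gives polylogarithmic stochastic regret for every $\theta$.

The upper bound cannot simply estimate its average regret to accuracy $B/T$, because that takes about $(T/B)^2$ costly samples. Algorithm 1 instead plays a nearly unbiased estimate of the previous block's winner. The first-order regret then telescopes. What remains is quadratic in the changes of the environment, and the strikes monitor it with only $\tilde O(T/B)$ samples.

**Proof of Theorem 1.** Lemmas are stated where they are needed and proved in Appendix A.

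Let $\mathcal Z$ be the convex hull of the pairs $(A(\omega),\Gamma(\omega))$, with relative interior $\mathcal Z^\circ$. The only skew matrix fixed by all permutations is $0$. Averaging a point of $\mathcal Z^\circ$ over permutations therefore gives $(0,0)\in\mathcal Z^\circ$, so $\mathcal Z^\circ$ is open in $V=\operatorname{span}\mathcal Z$. Let $D$ be the projection of $\mathcal Z^\circ$ onto its first component. For $X\in D$, define the convex set

$$F(X)=\{p:\ p\text{ is a winner of every }Y\text{ with }(X,Y)\in\mathcal Z\}.$$

**Lemma 1.** *If some $F(X)$ is empty, the second alternative of Theorem 1 holds. For each distribution $p$, the set $\{X\in D:p\in F(X)\}$ is closed in $D$.*

Assume from now on that every $F(X)$ is nonempty. Let $\mathcal N=\{Y':(0,Y')\in V\}$. This permutation-invariant subspace consists of the changes in the criterion that duels cannot detect.

Take $X\in D$, $p\in F(X)$ and $Y'\in\mathcal N$. Choose $Y$ with $(X,Y)\in\mathcal Z^\circ$. For small $\epsilon>0$, $p$ is a winner of both $Y$ and $Y+\epsilon Y'$. By (1),

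$$(Y'p)_i=0\quad\text{for all }i\in\operatorname{supp}p. \tag{2}$$

The set $F(0)$ is nonempty, convex and permutation-invariant, so it contains $u$. Thus $Y'u=0$ for all $Y'\in\mathcal N$.

**Lemma 2.** *A nonzero permutation-invariant space of skew matrices that annihilate $u$ contains $E_{ij}+E_{jk}+E_{ki}$ for all distinct $i,j,k$.*

Suppose $\mathcal N\ne\{0\}$. Applying (2) to these cycles gives $p_j=p_k$ whenever $i\in\operatorname{supp}p$ and $j,k\ne i$. Since $K\ge3$, it follows that $p\in\{u,e_1,\dots,e_K\}$. Each convex set $F(X)$ is therefore a single one of these points.

By Lemma 1, this partitions the connected set $D$ into finitely many closed sets. Only one can be nonempty, so $F(X)=\{u\}$ for all $X\in D$. By (1), $Yu=0$ on $\mathcal Z^\circ$, and by continuity on $\mathcal Z$. Then $\Gamma$ is vacuous, a contradiction.

Hence $\mathcal N=\{0\}$, and $V$ is the graph of a linear map $\Lambda$ that commutes with permutations. Extend $\Lambda$ by zero on the orthogonal complement of its domain, which preserves this property. The functional $X\mapsto\Lambda(X)_{12}$ is invariant under permutations fixing 1 and 2, and changes sign when these two are swapped. It must therefore have the form

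$$\alpha X_{12}+\beta\sum_{k\ge3}(X_{1k}-X_{2k}).$$

Thus $\Lambda(X)=aX+b\,\Pi X$ for some $a,b$. Since $\Lambda(X)u=(a+b)Xu$ and $\Gamma$ is not vacuous, $a+b\ne0$. Take $c=a+b$ and $\theta=b/c$. ∎

**Proof of Theorem 2(a).** Let $v=e_1+e_2$ and $A^0_{ij}=(v_i-v_j)/2$, so that $\Gamma_\theta(A^0)=A^0$. Put $A^\pm=A^0\pm\epsilon E_{13}$ if $\theta\ne0$, and $A^\pm=A^0\pm\epsilon E_{12}$ if $\theta=0$.

For small $\epsilon$, arm 1 is the winner in one environment and arm 2 in the other. Playing the wrong one of these two costs $\Omega(\epsilon)$, and playing any other arm costs $\Omega(1)$. Let $r$ be the larger of the two regrets. The Bretagnolle–Huber inequality gives $r=\Omega(\epsilon Te^{-\mathrm{KL}})$, where $\mathrm{KL}$ is the divergence between the laws of the two histories.

If $\theta=0$, then $\mathrm{KL}=O(\epsilon^2T)$, and we take $\epsilon=T^{-1/2}$. If $\theta\ne0$, only duels between arms 1 and 3 are informative. Their expected number is $O(r)$, so $\mathrm{KL}=O(\epsilon^2r)$, and we take $\epsilon=T^{-1/3}$. ∎

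**Proof of Theorem 2(c).** We use the following facts about winners.

**Lemma 3.** *A regular matrix has a unique winner. Conversely, if $X$ has a unique winner with support $S$, then for some $\gamma_0>0$ every skew matrix within $\gamma_0$ of $X$ is $\gamma_0$-regular with support $S$. For each $\theta$, $\Gamma_\theta(A)$ has a unique winner for almost every $A$.*

Normalize $\Gamma$ as in Section 4. Let $p$ be the winner of $G$, with support $S$, and let $\Delta=\min_{j\notin S}\big(-(Gp)_j\big)>0$. In the stochastic environment, define

$$\bar\pi_t=\tfrac12\mathbf E[e_{x_t}+e_{y_t}],\qquad z_t=\sum_{s\le t}G\bar\pi_s .$$

Call a round *outside* if it uses an arm not in $S$. We have $p^\top Ge_j=0$ for $j\in S$ and $p^\top Ge_j\ge\Delta$ otherwise. Since $p^\top z_T\le r$, the expected number of outside rounds is at most $2r/\Delta$.

The adversary may play $A$ until round $t$ and the zero matrix afterwards. Hence every coordinate of $z_t$ is at most $B$. Together with $p^\top z_t\ge0$, this gives

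$$z_t(i)\ge-B/p_i\qquad(i\in S,\ t\le T). \tag{3}$$

Fix a small $\epsilon$ with $\theta\epsilon>0$, and an arm $k\notin S$. For $i\in S$, replacing $A$ by $A+\epsilon E_{ik}$ changes no duel within $S$. It raises $G_{ij}$ by a constant $h\in(0,1]$ for every $j\in S\setminus\{i\}$.

Let $\kappa=h\Delta/48$ and $w=\lfloor\kappa T/(r+1)\rfloor$. If $w=0$, the claim is immediate. Otherwise there are at least $T/(2w)$ disjoint intervals of length $w$. One of them, $I$, contains an outside round with probability at most $4\kappa/\Delta$. Since $|S|\ge2$, some $i\in S$ has $\sum_{t\in I}\bar\pi_t(i)\le w/2$.

Consider the environment that plays $A$ before $I$, $A+\epsilon E_{ik}$ during $I$, and $0$ afterwards. Couple it with the stochastic run until the first outside round in $I$. If there is none, its regret against $i$ during $I$ equals

$$\sum_{t\in I}\tfrac12\big(G_{ix_t}+G_{iy_t}+h\mathbf 1\{x_t\ne i\}+h\mathbf 1\{y_t\ne i\}\big),$$

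evaluated on the stochastic run. Otherwise the two quantities differ by at most $3w$. Using (3) at the end of $I$,

$$B\ge-\frac B{p_i}+\frac{hw}2-\frac{12\kappa w}{\Delta}=-\frac B{p_i}+\frac{hw}4 .$$

Since $w\ge\kappa T/(2(r+1))$, the claim follows. ∎

**Proof of Theorem 2(b).** Fix an attempt and condition on the history before it. For a $\gamma$-regular model, let $Q$ be the set of distributions on $S$ within $\ell_1$-distance $\gamma/4$ of $\hat p$. Let $\bar G_k$ be the average of $(G_t)_{SS}$ over block $k$. Because the adversary is oblivious, these averages are fixed once the model is fixed. Write $\mathbf E_k$ for expectation given the history before block $k$. Estimates from a block cut off by the horizon are never used.

**Lemma 4.** *For skew $Z$ within $6\delta$ of $\hat G_{SS}$, the map $\Phi_Z$ sends $Q$ into $Q$ and has a unique fixed point $p(Z)\in Q$. Moreover $Zp(Z)=0$, and $\|p(Z)-p(Z')\|_1\le2L\|Z-Z'\|$ for any two such matrices.*

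**Lemma 5.** *With probability at least $1-T^{-5}$, the following hold for all estimates in the attempt:*

- *$W_{s_k}$ is within $\delta$ of $s_k^{-1}\sum_{t\le s_k}G_t$, for $k\ge0$.*
- *$Z_{k,j}$ is within $\delta$ of $\bar G_k$, and $Z'_k$ is within $\sqrt{\xi_k}$ of $\bar G_k$.*
- *If $\hat\mu_k$ averages $j$ blocks, it is within $\delta/\sqrt j$ of the average of their true means.*

*The bound on $Z'_k$ fails with probability at most $T^{-10}$ given $\xi_k$ and the history before block $k$.*

Call this the *good event*. Its complement contributes $O(1)$ to each expectation below.

**Lemma 6.** *(i) If $\|\bar G_k-\hat G_{SS}\|\le5\delta$, then*
$$\|\mathbf E_kq_{k+1}-p(\bar G_k)\|_1\le T^{-2}+2(Lm)^2/\ell_k .$$
*(ii) In a corrupted environment, let $C_k$ be the corruption in block $k$. If $\theta\ne1$ and $\|G-\hat G\|\le5\delta$, then*
$$\|\mathbf E_kq_{k+1}-p(G_{SS})\|_1\le T^{-2}+O(LmC_k/\ell_k).$$

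An attempt that does not get past step 1 costs $\tilde O(H)$. For any other attempt, put $q(t)=\hat p$ during step 1 and $q(t)=q_k$ during block $k$. The attempt's regret against arm $i$ is at most the expectation of

$$\sum_t(G_tq(t))_i+2\,\#\{\text{rounds in which step 1 or step 4 prescribes }u\}. \tag{4}$$

Since $\mathbf E[1/\xi_k]\le L+1$, the expected count is $\tilde O(H+n)$ if $S$ is costly and $\tilde O(H)$ otherwise. It remains to bound the sum.

*Arms outside $S$, in any environment.* Let $s$ be the last of $s_0,s_1,\dots$ reached with no alarm so far. On the good event, the average of $G_1,\dots,G_s$ is within $4\delta$ of $\hat G$. For $i\notin S$, Lemma 4 gives

$$\sum_{t\le s}(G_tq(t))_i\le s(-\gamma+4\delta+\gamma/4)\le-\gamma s/2 .$$

At most two more blocks are played, of total length at most $3\delta s$. Hence the sum in (4) is nonpositive.

*Arms in $S$, in an adversarial environment.* Renumber the full blocks $1,2,\dots$ Let $\nu$ be the first that is not completed by the horizon or satisfies $\|\bar G_\nu-\hat G_{SS}\|>4\delta$. On the good event, the attempt ends no later than block $\nu+1$. Let $N$ be the number of blocks among $1,\dots,\nu-1$ that are played. All rounds outside blocks $2,\dots,N$ cost $\tilde O(B)$ in total.

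Write $p_k=p(\bar G_k)$ for $k<\nu$. The event $\{N\ge k\}$ is decided before block $k-1$. Lemma 6(i) therefore gives

$$\mathbf E\sum_{k=2}^N\ell\,(\bar G_kq_k)_i\le\ell\,\mathbf E\sum_{k=2}^N(\bar G_kp_{k-1})_i+\tilde O(n). \tag{5}$$

Suppose $N\ge2$. Let $\mu_k$ be the average of $\bar G_1,\dots,\bar G_k$, and let $\bar p=p(\mu_N)$. Since $\bar G_{k-1}p_{k-1}=0$,

$$\sum_{k=2}^N\bar G_kp_{k-1}=(\bar G_N-\bar G_1)\bar p+\sum_{k=2}^N(\bar G_k-\bar G_{k-1})(p_{k-1}-\bar p).$$

By Lemma 4, each coordinate is at most $2+4L\sum_{k=1}^N\|\bar G_k-\mu_N\|^2$.

For real numbers $a_k$ with running means $\bar a_k$, we have the identity

$$\sum_{k=1}^N(a_k-\bar a_N)^2=\sum_{k=2}^N\frac{k-1}k(a_k-\bar a_{k-1})^2 .$$

Apply it entrywise, and set $D_k=\|\bar G_k-\hat\mu_k\|$. On the good event, $D_k\le3$ and

$$\sum_{k=1}^N\|\bar G_k-\mu_N\|^2\le2K^2\Big(\sum_{k=2}^N\min\{9,D_k^2\}+\delta^2(L+1)\Big). \tag{6}$$

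The value $D_k$ is fixed before block $k$. If $\xi_k<D_k^2/9$ and $Z'_k$ is accurate, a strike occurs. The conditional probability of a strike is thus at least $\min\{1,D_k^2/9\}-1/n-T^{-10}$. There are at most $L+1$ strikes and $N\le n$, so

$$\mathbf E\sum_{k=2}^N\min\{9,D_k^2\}\le9(L+3).$$

With (6), this bounds (5) by $O(\ell L^2)+\tilde O(n)=\tilde O(B)$. There are $O(L)$ attempts, and the fallback costs $O(B_{\min})$. This proves the worst-case bound.

*One attempt in a corrupted environment.* Take $T$ large enough that $\gamma\le\gamma_0$ and $5\delta\le\gamma_0$, with $\gamma_0$ from Lemma 3 applied to $G$. Return to the original numbering of blocks.

Suppose first that $\|\hat G-G\|>5\delta$. At the first $k\ge1$ with $s_k\ge C/\delta$, the good event gives $\|W_{s_k}-G\|\le2\delta$, which raises an alarm. The attempt therefore lasts $\tilde O(H+C)$ rounds.

Suppose instead that $\|\hat G-G\|\le5\delta$. Then $S$ is the true support, so the expected count in (4) is $\tilde O(H+\chi(A)n)$. Arms outside $S$ were handled above. If $\theta=1$, then $|S|=1$ and the sum in (4) vanishes for $i\in S$.

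Now let $\theta\ne1$ and $i\in S$. Step 1 and the first block cost $\tilde O(H)$. We have $G_{SS}p(G_{SS})=0$, and whether block $k\ge2$ is played is decided before block $k-1$. By Lemma 6(ii), its expected contribution is at most

$$C_k+\ell_k\big(T^{-2}+O(LmC_{k-1}/\ell_{k-1})\big).$$

These terms sum to $\tilde O(1+C)$. In all cases the attempt costs

$$\tilde O\big(H+C+\chi(A)n\big). \tag{7}$$

*The number of attempts.* If $C>B/2$, the worst-case bound suffices. Otherwise let $H\le B$ be the smallest power of two with $H\ge\max\{1,C\}$. In that attempt, all block averages and all averages up to a time $s_k$ are within $L^{-13}$ of the corresponding entries of $G$. On the good event, the model is $\gamma$-regular and neither distance check raises an alarm.

Number the full blocks from 1 again. On the good event,

$$D_k\le d_k:=\frac{C_k}\ell+\frac C{\ell(k-1)}+\frac\delta{\sqrt{k-1}},\qquad\sum_{k=2}^nd_k^2\le1,$$

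and a strike requires $\xi_k<d_k^2$. These last events are independent, and their probabilities sum to at most 1. The probability that $L$ of them occur is at most $1/L!\le T^{-2}$. So this attempt, if started, reaches the horizon with probability $1-O(T^{-2})$. Summing (7) over it and the earlier attempts completes the proof. ∎

**Proof of Corollary 1.** For a score $f$ with average $\bar f$, we have $\Gamma u=f-\bar f\mathbf 1$. If regret is sublinear, Theorem 1 gives $f-\bar f\mathbf 1=cAu$, with $c=0$ in the vacuous case. Each listed score violates this identity.

- The Copeland score is unchanged when $A$ is halved, which forces $c=0$. But it does distinguish between arms.
- At $A=E_{12}$, the maximin score $f_i=\min_{j\ne i}A_{ij}$ has $f_1=f_3\ne f_2$, while $(Au)_1\ne(Au)_3$.
- Bradley–Terry utilities $te_1$ would require $t=c\tanh(t/2)$ for all $t\in[0,1]$. ∎

**Proof of Corollary 2.** Statement 3 implies 1. For $\theta\in\{0,1\}$, every unique winner has $\chi=0$, because a unique Borda winner is a single arm. So 2 implies 3, by Theorem 2(a,b) and Lemma 3.

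Assume 1. By Theorem 1 we may take $\Gamma=\Gamma_\theta$. Suppose $\theta\notin\{0,1\}$. The matrix

$$X=E_{12}+E_{23}+E_{31}+\sum_{i\le3<j}E_{ij}$$

is regular, with winner uniform on $\{1,2,3\}$. For small $\epsilon>0$, Lemma 3 shows that all $A$ near $\Gamma_\theta^{-1}(\epsilon X)$ have $\|A\|<1$ and $\chi(A)=1$. Theorem 2(c) forces polynomial stochastic regret on this open set, which contradicts 1. ∎

## 6 Conclusion and Future Scopes

Among non-vacuous, bounded, antisymmetric and label-invariant criteria, adversarial learnability leaves only the combinations of Borda and von Neumann regret. For $K\ge4$, also requiring polylogarithmic stochastic regret almost everywhere leaves only those two criteria themselves. The other combinations obey a tight trade-off on an open set of matrices.

Our upper bound determines polynomial rates for fixed $K$. Its logarithmic powers and instance-dependent constants are large, and it does not improve the known bounds for a Condorcet or Borda winner. We do not claim that its dependence on $C$ is optimal. It also relies on cancellation in expectation and on an oblivious adversary. The lower bounds carry over to adaptive adversaries and to regret with the maximum inside the expectation, but we have not determined the optimal trade-offs there.

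## References

- N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.
- S. Akash, P. Gajane, J. Singh. Best-of-both-worlds multi-dueling bandits. arXiv:2603.18972, 2026.
- Anonymous. Best-of-three-worlds analysis for dueling bandits with Borda winner. Manuscript under review.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- A. Balsubramani, Z. Karnin, R. Schapire, M. Zoghi. Instance-dependent regret bounds for dueling bandits. *COLT*, 2016.
- F. Brandl, F. Brandt, H. G. Seedig. Consistent probabilistic social choice. *Econometrica*, 2016.
- S. Bubeck, A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.
- D. Calandriello et al. Human alignment of large language models through online preference optimisation. *ICML*, 2024.
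- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. *COLT*, 2015.
- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- D. Halpern, S. Hossain, J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. arXiv:2402.11104, 2024.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- S. Ito, H. Luo, T. Tsuchiya, Y. Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. arXiv:2502.17625, 2025.
- A. Rustichini. Minimizing regret: The general case. *Games and Economic Behavior*, 1999.
- A. Saha, P. Gaillard. Versatile dueling bandits. *ICML*, 2022.
- A. Saha, T. Koren, Y. Mansour. Adversarial dueling bandits. *ICML*, 2021.
- J. Suk, A. Agarwal. Non-stationary dueling bandits under a weighted Borda criterion. arXiv:2403.12950, 2024.
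- T. Tsuchiya, S. Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. *NeurIPS*, 2024.
- T. Tsuchiya, S. Ito, J. Honda. Best-of-both-worlds algorithms for partial monitoring. *ALT*, 2023.
- A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, 1956.
- H. P. Young. An axiomatization of Borda's rule. *Journal of Economic Theory*, 1974.
- W. S. Zwicker. The voters' paradox, spin, and the Borda count. *Mathematical Social Sciences*, 1991.

## A Proofs of the Lemmas

### A.1 Lemma 1

Suppose $F(X)$ is empty. By compactness of the simplex, there are finitely many $Y^j$ with $(X,Y^j)\in\mathcal Z$ such that

$$c':=\min_p\max_{i,j}(Y^jp)_i>0 .$$

Each $(X,Y^j)$ is the mean of $(A(\omega),\Gamma(\omega))$ under a finitely supported law. Draw the states independently from that law.

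Every duel then has mean given by $X$, so the learner's average play distribution $p$ does not depend on $j$. The current state is independent of the current pair, so the expected regret against $i$ is $T(Y^jp)_i$. This is at least $c'T$ for some $i,j$. Hence some deterministic sequence has regret at least $c'T$.

For the second claim, suppose $X\in D$, $(X,Y)\in\mathcal Z$ and $Yp\not\le0$. Moving $(X,Y)$ slightly toward a point $(X,Y_0)\in\mathcal Z^\circ$ puts it in $\mathcal Z^\circ$ and preserves the violation. So $\{X\in D:p\notin F(X)\}$ is the projection of the open set $\{(X,Y)\in\mathcal Z^\circ:Yp\not\le0\}$. A linear map is open onto its image, so this projection is open in $D$. ∎

### A.2 Lemma 2

Take $Y\ne0$ in the space. Suppose $Y_{ij}+Y_{jk}+Y_{ki}=0$ for all triples. Averaging over $k$ gives $Y_{ij}=(Yu)_i-(Yu)_j=0$, a contradiction. So some triple of distinct arms has cyclic sum $\tau\ne0$.

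Sum the relabelings of $Y$ over the six permutations of this triple, each weighted by its sign. An entry with at most one index in the triple is fixed by a transposition, so it cancels. The result is $2\tau(E_{ij}+E_{jk}+E_{ki})$. Relabeling gives every other cycle. ∎

### A.3 Lemma 3

Let $X$ be regular with winner $p$, and let $p'$ be any winner. By (1), $p'$ is supported in $S$ and $X_{SS}p'=0$. Thus $p'-p=JX_{SS}(p'-p)=0$.

For the converse, Tucker (1956) showed that every skew $X$ has a vector $p\ge0$ with $Xp\le0$ and $p-Xp>0$ in all coordinates. A unique winner therefore satisfies $(Xp)_j<0$ outside its support $S$.

Suppose $X_{SS}d+c\mathbf 1=0$, where $d$ has zero sum. Multiplying by $p^\top$ gives $c=0$. Then $p+\epsilon d$ is a winner for small $\epsilon$, so $d=0$. The map defining $J$ is thus injective, and hence invertible.

It stays invertible for skew $X'$ near $X$. The solution $(d,c)$ of $X'_{SS}(p+d)+c\mathbf 1=0$ depends continuously on $X'$, and multiplying by $(p+d)^\top$ gives $c=0$. The strict inequalities persist and the inverse stays bounded. This gives $\gamma_0$.

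Finally, suppose $X$ has two winners, and let $S$ be the union of their supports. By (1), the kernel of $X_{SS}$ has dimension at least two. For each $S$ this defines a proper algebraic subset, since skew matrices of corank at most one exist in every size. Such $X$ therefore form a null set. For $\theta\ne1$, the claim follows from invertibility of $\Gamma_\theta$. For $\theta=1$, the winners are the distributions on $\arg\max_i(Au)_i$, which is a single arm for almost every $A$. ∎

### A.4 Lemma 4

For $q\in Q$, the vector $\Phi_Z(q)$ sums to one, and

$$\|\Phi_Z(q)-\hat p\|_1\le6\delta/\gamma=6\gamma^2\le\gamma/4 .$$

Since $\hat p_i\ge\gamma$ on $S$, it lies in $Q$. For $q,q'\in Q$ we also have

$$\|\Phi_Z(q)-\Phi_{Z'}(q')\|_1\le6\gamma^2\|q-q'\|_1+L\|Z-Z'\|. \tag{8}$$

This gives the unique fixed point and its Lipschitz bound.

For $p=p(Z)$, we have $J\hat G_{SS}p=J\hat G_{SS}(p-\hat p)=p-\hat p$. The fixed-point equation then reads $JZp=0$. Hence $Zp=c\mathbf 1$, and $c=p^\top Zp=0$. ∎

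### A.5 Lemma 5

Every $\pi_t$ gives mass at least $\gamma/2$ to each arm in its support, so $\|Y_t\|\le2L^2$.

For $s\ge m$, each entry of $W_s$ is a sum of independent terms bounded by $2L^2/m$, with total variance at most $4L^4/m$. Bernstein's inequality bounds the probability of an error above $\delta$ by $2e^{-\Omega(\delta^2m/L^4)}=2e^{-\Omega(L^2)}$.

Now condition on the history before a block, and consider an entry of the average over a uniform subset of size $m'\ge m$. Given the subset, the samples are independent and unbiased. The mean of $G_t$ over the subset obeys Hoeffding's (1963) moment generating function bound for sampling without replacement. The total error is therefore conditionally sub-Gaussian with variance proxy $5L^4/m'$. It exceeds $\delta\sqrt{m/m'}$ with probability at most $2e^{-L^2/10}$.

Multiplying the conditional moment generating functions over $j$ blocks gives the variance proxy $5L^4/(jm)$ for $\hat\mu_k$. Errors in blocks that are not played are set to zero here.

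For large $T$, each estimate thus fails with probability at most $T^{-10}$. A union bound over $O(LT)$ estimates completes the proof. ∎

### A.6 Lemma 6

First consider independent skew matrices $Z_1,\dots,Z_L$ with a common mean $X$. Assume

$$\|X-\hat G_{SS}\|\le5\delta,\qquad\|Z_j\|\le2L^2,\qquad\Pr(\|Z_j-X\|>\delta)\le T^{-10}.$$

Then $X_j=\mathbf E\big[[Z_j]\big]$ is within $O(L^2T^{-10})$ of $X$. Let $q^{(0)}=\hat p$ and $q^{(j)}=\Phi_{[Z_j]}(q^{(j-1)})$. The map $\Phi$ is affine in each argument, so independence gives $\mathbf Eq^{(j)}=\Phi_{X_j}(\mathbf Eq^{(j-1)})$. Iterating (8),

$$\|\mathbf Eq^{(L)}-p(X)\|_1\le2(6\gamma^2)^L+O(L^3T^{-10})\le T^{-2}. \tag{9}$$

Now condition on the history before block $k$. Given the marks, the samples in marked rounds are independent, and the law of each depends only on its round.

For (i), compare the $Lm$ rounds drawn without replacement with $Lm$ independent uniform rounds, each supplied with a fresh sample. The two experiments can be coupled except with probability $(Lm)^2/\ell_k$. The second satisfies the assumptions of (9) with $X=\bar G_k$, by Hoeffding's inequality. Two distributions differ by at most 2 in $\ell_1$, which gives (i).

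For (ii), condition on the marks. Couple the outcome in each of these $Lm$ rounds with an outcome generated by $A$ for the same pair. Since $\Gamma$ is invertible, the two differ in round $t$ with probability at most $\|A_t-A\|=O(\|G_t-G\|)$. The estimates generated by $A$ satisfy the assumptions of (9) with $X=G_{SS}$. Each round belongs to one of the $L$ subsets with probability $Lm/\ell_k$. Averaged over the marks, the coupling therefore fails with probability $O(LmC_k/\ell_k)$, which gives (ii). ∎
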